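# Matching by Linear Programming in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—The standard linear relaxation of metric labeling, called the earthmover or local polytope relaxation, has been considered too large for matching over a wide search range. We show that it can be solved to relative error $\varepsilon$, with high probability, in nearly linear time. The data are assumed to be nonnegative integers at most $U$. For $L_1$-regularized matching in a fixed dimension, with $n$ sites, a planar neighborhood graph and at most $k$ candidates per site, the algorithm uses $nk\,\varepsilon^{-2}\,\mathrm{polylog}(nkU)$ arithmetic operations. For an arbitrary neighborhood graph and any label metric given by a weighted graph, the time is nearly linear in the product of the sizes of the two graphs. Nonmetric factors of bounded order are also covered, at an extra cost $\kappa^2$, if no entry of a factor exceeds $\kappa$ times its cheapest entry on a nonconstant tuple. The main tool is a regret bound for shallow dynamic programs that scales with the weight of the optimal solution rather than with the range of the costs. These $(1+\varepsilon)$ guarantees concern the relaxation, not the NP-hard integral problem.

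**Index Terms**—Matching, metric labeling, linear programming, earthmover distance, regret minimization.

## 1 Introduction

Deformable matching assigns a displacement to each site of a template so that appearance is preserved and neighboring sites move alike. It is an instance of metric labeling [2]. With one-dimensional labels and a convex penalty, it reduces to maximum flow [3], for which almost-linear algorithms are known [4] and a nearly linear one has been announced [5]. For general metrics, the common tools are move-making algorithms [6], [7] and linear programming.

The central linear program is the earthmover relaxation of Chekuri et al. [8], which is the local polytope relaxation of the corresponding Markov random field [9]. It keeps a label distribution at each site and charges neighbors the transportation distance between their distributions. Its integrality gap is at most logarithmic in the number of labels [2], [8], [10]. Under the Unique Games Conjecture, no polynomial-time algorithm beats this gap on general graphs, for any fixed metric [11].

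The work that motivates ours is that of Jiang, Drew, and Li [1]. They set this relaxation aside because of its size and compared only the *means* of neighboring distributions. Each cost surface can then be replaced by its lower convex hull. The resulting program is small, but its gap is unbounded, so they solve it repeatedly in shrinking trust regions. This raises a basic question: must one give up the strong relaxation to obtain a running time close to that of computing the hulls?

Existing solvers do not settle the question. Message passing [12] can stop short of the optimum. Dual decomposition and smoothing [13], [14], [15] converge, but their bounds are additive. For relative error they give iteration counts polynomial in the size of the instance and the range of its costs. This matters in matching, where a good solution is nearly rigid and its energy is tiny compared with that range. Compact formulations [16] reduce the work per iteration only. Solving the relaxation exactly is as hard as general linear programming, even for the Potts metric [17], [18].

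In this paper, we show that the strong relaxation can be solved to relative error $\varepsilon$ in $\varepsilon^{-2}\,\mathrm{polylog}$ passes over a structure of nearly linear size. The algorithm is randomized, the data are nonnegative integers, and the logarithmic factors depend on their magnitude. For the matching problem of [1] on a Delaunay graph, the total time is $\tilde O(nk/\varepsilon^2)$. Reading the matching costs already takes time $nk$, and the usual form of the linear program has about $nk^2$ variables. The theorem allows any neighborhood graph, any metric presented by a graph, and nonmetric factors that are comparable to the metric. We know of no earlier bound of this kind for two-dimensional labels or for general metrics.

The closest algorithms are those for undirected maximum flow [19], [20], [21] and for transshipment [22], [23]. They turn a crude hierarchical approximation of one graph into an accurate solver. We borrow this idea, together with Sherman's use of the approximation as an exact penalty. Here there are two graphs, one on sites and one on labels, and they are coupled by nonnegativity constraints and arbitrary matching costs. We handle the coupling by writing all labelings as the solutions of one shallow dynamic program, in which clusters of sites choose trust regions. Each state learns its choice by exponential weights, as in counterfactual regret minimization [24]; see also [25], and [26] for learning with losses of different scales. The key step is to attach a *budget* to every state and to set its learning rate by that budget. The total error is then proportional to the optimum.

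## 2 Solving the Full Relaxation

Let $S$ be a set of $n$ sites and $(X,d)$ a finite metric space of labels, of one of two kinds.

* **(a)** $X$ is the vertex set of a given connected graph with positive integer lengths, and $d$ is its shortest-path metric.
* **(b)** $X=\{0,\dots,U\}^D$ for a fixed $D$, and $d(a,b)=\|a-b\|_1$. We also allow the truncated version, which has one extra point $*$ and, for a positive integer $\tau$, distances $d(a,b)=\min(\|a-b\|_1,2\tau)$ and $d(a,*)=\tau$.

Site $s$ has a nonempty candidate list $L_s\subseteq X$ and costs $c(s,a)\ge 0$ for $a\in L_s$. The energy of a labeling $x$ is

$$
\sum_{s\in S}c(s,x_s)+\sum_{e=\{p,q\}\in\mathcal N}\lambda_e\,d(x_p,x_q)+\sum_{F}\theta_F(x_F). \tag{1}
$$

The last sum, which may be empty, is over *factors*. A factor $F$ is a table on distinct sites $s_1,\dots,s_{r_F}$, where $2\le r_F\le r$. It comes with a weight $\lambda_F$ such that, for all tuples $a,b$ in the table,

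$$
\theta_F(a)\ge\lambda_F\max_i d(a_1,a_i),\qquad
|\theta_F(a)-\theta_F(b)|\le\kappa\lambda_F\sum_i d(a_i,b_i). \tag{2}
$$

Here $\kappa$ is a given positive integer. If there are no factors, we put $\kappa=1$ and $r=2$. All weights are positive, and all numerical data are integers at most $U$.

The relaxation assigns a distribution $\mu_s$ on $L_s$ to each site and minimizes

$$
\mathcal E(\mu)=\sum_{s,a}c(s,a)\mu_s(a)+\sum_{e=\{p,q\}}\lambda_e W(\mu_p,\mu_q)+\sum_F\min_{\nu_F}\mathbb E_{\nu_F}\theta_F. \tag{3}
$$

Here $W$ is the transportation distance for $d$, and $\nu_F$ ranges over joint distributions with marginals $\mu_{s_1},\dots,\mu_{s_{r_F}}$. Let $\mathcal E^*$ be the minimum of (3).

Each pair $e=\{p,q\}$ is oriented and comes with a *transport network*. This is a directed graph on points of $X$, including $L_p\cup L_q$, with two properties. Every arc $a\to b$ has length at least $d(a,b)$, and every $a\in L_p$ is joined to every $b\in L_q$ by a path of length $d(a,b)$. Section 3 constructs small networks.

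Let $M$ be the total size of the lists, networks, tables and, in case (a), the label graph. An entry of table $F$ counts $r_F$ times. Running times count arithmetic operations, including exponentials, and $\tilde O$ hides a fixed power of $\log(\kappa MU)$.

**Theorem 1.** *For every such instance and every $\varepsilon\in(0,1)$, a randomized algorithm running in time $\tilde O(\kappa^2r^2M/\varepsilon^2)$ returns distributions $\mu$ and a number $\Phi\ge\mathcal E(\mu)$. With probability at least $1-1/M$,*

$$\Phi\le(1+\varepsilon)\,\mathcal E^*.$$

To treat pairs and factors together, we define *links*. A pair $e$ gives one link $(p,q)$ of weight $\lambda_e$. A factor $F$ gives the links $(s_1,s_i)$, $i\ge2$, each of weight $\kappa\lambda_F$. We write $\lambda_\ell$ for the weight of link $\ell$, and $\lambda(\partial V)$ for the total weight of the links with exactly one end in $V\subseteq S$. Until Section 2.6, we assume that the link graph is connected.

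### 2.1 A Hierarchy of Trust Regions

Take nested partitions $\mathcal Q_0,\dots,\mathcal Q_H$ of $X$, where $\mathcal Q_0$ consists of the singletons and $\mathcal Q_H=\{X\}$. Their parts are called *regions*. Regions at different levels are regarded as distinct, and a label is identified with its region at level 0.

Fix a positive integer $\omega$, and join each region of level $j<H$ to its parent by an edge of length $\omega2^j$. For a region $Q$ of level $j$ with ancestors $Q=Q_j,Q_{j+1},\dots,Q_H$, put

$$\Psi Q=\sum_{i=j}^{H-1}\omega2^i\,\mathbf e_{Q_i},$$

where the $\mathbf e_Q$ are unit vectors. Then $\rho(Q,Q')=\|\Psi Q-\Psi Q'\|_1$ is the distance in this tree. We extend $\Psi$ linearly to signed measures on $X$. This is the usual tree embedding of the transportation distance [27].

We need a random hierarchy with $H=O(\log(MU))$ such that, for all labels $a,b$,

$$d(a,b)\le\rho(a,b)\ \text{ always},\qquad \mathbb E\,\rho(a,b)\le\Lambda\,d(a,b), \tag{4}$$

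where $1\le\Lambda=O(\log(MU))$.

In case (a), one can sample an ultrametric $u\ge d$ with $\mathbb E u\le O(\log|X|)\,d$ in nearly linear time [10], [28]. Let $\mathcal Q_j$ consist of the classes of the relation $u<2^j$, and let $\omega=1$. Then $u\le\rho\le4u$.

In case (b), let $H$ be least with $2^H>\operatorname{diam}X$, and let $\omega=D$. Below level $H$, use dyadic cubes of side $2^j$ with one common uniform random shift, and keep $*$ as a singleton. A cube of level $j$ has diameter at most $D(2^j-1)$, and the choice of $H$ covers the top level, so $d\le\rho$. Two lattice points are separated at level $j$ with probability at most $\|a-b\|_1/2^j$, so $\mathbb E\rho\le2DH\|a-b\|_1$. In the truncated version we also have $\rho\le8D\tau$, which covers the remaining pairs. Only regions containing a point used by the instance are constructed.

**Property 1.** *If $\xi$ is a signed measure of total mass zero and $\phi$ is 1-Lipschitz for $d$, then $\langle\phi,\xi\rangle\le\|\Psi\xi\|_1$. In particular, $W(\mu,\mu')\le\|\Psi(\mu-\mu')\|_1$.*

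**Proof.** By (4), $\phi$ is 1-Lipschitz for $\rho$. Extend it to all regions by $\phi(Q)=\min_a(\phi(a)+\rho(a,Q))$, which preserves the Lipschitz constant. Telescoping along the tree gives

$$\langle\phi,\xi\rangle=\sum_{j<H}\ \sum_{Q\in\mathcal Q_j}\big(\phi(Q)-\phi(\text{parent of }Q)\big)\,\xi(Q)\le\|\Psi\xi\|_1 .$$

The second claim follows by Kantorovich–Rubinstein duality. □

The next property is a version of the rounding of Kleinberg and Tardos [2].

**Property 2.** *For any distributions $(\mu_s)$, there is a random labeling $x$ with $x_s\sim\mu_s$ such that $\mathbb E\,\rho(x_p,x_q)\le8\|\Psi(\mu_p-\mu_q)\|_1$ for all $p,q$.*

**Proof.** Give each region $Q$ an independent exponential variable $\zeta_Q$ of mean 1. Site $s$ descends from the top, always moving to the child $Q$ that minimizes $\zeta_Q/\mu_s(Q)$. Each child is chosen in proportion to its mass, so $x_s\sim\mu_s$.

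Suppose that $p$ and $q$ both reach a region $P$, and let $u,v$ be their conditional distributions on its children. Both choose a child $i$ having $u_i,v_i>0$ with probability

$$\frac1{\sum_l\max(u_l/u_i,\,v_l/v_i)}\ \ge\ \frac{\min(u_i,v_i)}{\sum_l\max(u_l,v_l)}.$$

Summing over $i$ shows that they disagree with probability at most $\|u-v\|_1$. Hence they first separate just below $P$ with probability at most

$$\mu_p(P)\|u-v\|_1\le\sum_Q|\mu_p(Q)-\mu_q(Q)|+|\mu_p(P)-\mu_q(P)|\le2\sum_Q|\mu_p(Q)-\mu_q(Q)|,$$

where $Q$ ranges over the children of $P$. If the children have level $j$, this event gives $\rho(x_p,x_q)<4\omega2^j$. Now sum over $P$. □

### 2.2 A Hierarchy of Sites

We use the following published result on congestion approximators, due to Räcke, Shah, and Täubig [29] together with Peng [21]. See also Li, Rao, and Wang [30].

> Given a connected graph on $S$ with $m$ edges and positive integer weights at most $U'$, one can compute in time $m\,\mathrm{polylog}(nU')$ a laminar family of depth $O(\log(nU'))$ that contains $S$ and all singletons. With probability at least $3/4$, it has the following property for some known $\alpha=\mathrm{polylog}(nU')$. If $b\in\mathbb R^S$ satisfies $|b(V)|\le\lambda(\partial V)$ for every $V$ in the family, then $|b(V)|\le\alpha\lambda(\partial V)$ for every $V\subseteq S$.

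Apply this result to the link graph and view the family as a rooted tree. A node $t$ has a site set $V_t$ and a capacity $C_t=\lambda(\partial V_t)$, which we place on the edge to its parent $t^+$. Make the tree binary by inserting a balanced tree above each set of siblings. The capacity of an inserted node is the sum of the capacities of its two children.

The resulting tree has depth $h=\tilde O(1)$. For every node $t$, with children $t_1,t_2$ if it is internal,

$$\lambda(\partial V_t)\le C_t,\qquad C_t\le C_{t_1}+C_{t_2}. \tag{5}$$

**Property 3.** *Suppose that the family has the property above. Every labeling $x$ of $S$ extends to the tree, with $x_t\in\{x_s:s\in V_t\}$, so that*

$$\sum_{t\ne\mathrm{root}}C_t\,\rho(x_t,x_{t^+})\le2\alpha(h+1)\sum_{\ell=(p,q)}\lambda_\ell\,\rho(x_p,x_q).$$

**Proof.** For $V\subseteq S$, take a maximum flow in the tree from the leaves in $V$ to the other leaves. Its supply vector $b$ satisfies $|b(V_t)|\le C_t$ for all $t$, so its value $b(V)$ is at most $\alpha\lambda(\partial V)$. By the max-flow min-cut theorem, the indicator of $V$ extends to a $0/1$ function on the tree that cuts capacity at most $\alpha\lambda(\partial V)$.

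Apply this to $V=\{s:x_s\in Q\}$ for each region $Q$ of level $j<H$, and scale the extension by $\omega2^j$. We obtain vectors $y_t$ with $y_s=\Psi x_s$ at the leaves and

$$B:=\sum_{t\ne\mathrm{root}}C_t\|y_t-y_{t^+}\|_1\le\alpha\sum_{\ell=(p,q)}\lambda_\ell\,\rho(x_p,x_q).$$

Let $\delta_t=\min_{s\in V_t}\|y_t-\Psi x_s\|_1$, and let $x_t$ be a label attaining the minimum. Since $V_t\subseteq V_{t^+}$,

$$\delta_{t^+}\le\|y_t-y_{t^+}\|_1+\delta_t. \tag{6}$$

By (5) and (6), an internal node satisfies

$$C_t\delta_t\le\sum_{i=1,2}C_{t_i}\big(\|y_{t_i}-y_t\|_1+\delta_{t_i}\big).$$

At the leaves $\delta_t=0$. By induction, $C_t\delta_t$ is at most the part of $B$ contributed by the edges below $t$. Therefore $\sum_tC_t\delta_t\le hB$.

Finally, (6) gives

$$\rho(x_t,x_{t^+})\le\delta_t+\|y_t-y_{t^+}\|_1+\delta_{t^+}\le2\delta_t+2\|y_t-y_{t^+}\|_1 .$$

Multiplying by $C_t$ and summing gives at most $2(h+1)B$. □

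### 2.3 Regret Minimization with Budgets

This section is independent of the labeling problem.

A *diagram* is a finite directed acyclic graph with a source and three kinds of nodes:

* A *sink* has no successor.
* A *split node* has exactly two successors.
* A *choice node* has one or more outgoing arcs $j$, each with an integer weight $w_j\ge0$.

A *derivation* from a node is formed recursively, by following one arc at each choice node and both successors at each split node. For a derivation $Y$, the vector $\chi(Y)$ counts the uses of each choice arc, and $w(Y)=\langle w,\chi(Y)\rangle$.

Let $\mathcal P$ be the convex hull of the vectors $\chi(Y)$ of derivations from the source. Let $\Delta\ge1$ be the length of the longest path, and let $w_{\max}\ge2$ bound the weight of every derivation.

Call a loss vector $g$ *controlled* if each node $v$ has a number $o(v)$ such that

$$|\langle g,\chi(Y)\rangle-o(v)|\le w(Y)\quad\text{for every derivation }Y\text{ from }v. \tag{7}$$

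The offsets $o(v)$ need not be known to the algorithm.

**Proposition 1.** *Let $T$ and $R$ be given, and suppose that some derivation from the source has weight at most $R$. There is a deterministic rule that chooses $z_i\in\mathcal P$ after seeing $g_1,\dots,g_{i-1}$, with the following guarantee. For all controlled $g_1,\dots,g_T$ and every $z\in\mathcal P$ with $\langle w,z\rangle\le R$,*

$$\sum_{i=1}^T\langle g_i,z_i-z\rangle\le3(\Delta+1)\,R\,\sqrt{2T\ln N}.$$

*Here $N$ is $O(\Delta^2\log^2w_{\max})$ times the size of the diagram. The setup takes $O(N\log N)$ operations, and each round takes $O(N)$.*

**Proof.** We use the standard bound for exponential weights [31, Theorem 2.2]. With at most $N$ actions, and losses lying in an interval of length $2\beta$ in each round, the regret against any action is at most $\beta K$, where $K=\sqrt{2T\ln N}$. The interval may move between rounds, because adding a constant to all losses does not change the update.

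*Budgets.* Let $\lceil\cdot\rceil_*$ denote rounding up to the set $\{0\}\cup\{(1+1/\Delta)^l:l\ge0\}$. Define the *budget* of a derivation recursively:

* At a sink it is 0.
* If the derivation starts with arc $j$ and continues with budget $\beta'$, it is $\lceil w_j+\beta'\rceil_*$.
* At a split node whose two parts have budgets $\beta',\beta''$, it is $\lceil\beta'+\beta''\rceil_*$.

Every number being rounded is 0 or at least 1, so each rounding loses a factor of at most $1+1/\Delta$. The budget of $Y$ therefore lies between $w(Y)$ and $3w(Y)$. It takes at most $J=O(\Delta\log w_{\max})$ values.

A *state* is a pair $(v,\beta)$ such that some derivation from $v$ has budget $\beta$. An *action* at this state is a way to begin such a derivation. At a choice node it consists of an arc and a successor state. At a split node it consists of two successor states. All states and actions can be listed from the sinks upward. There are at most $J$ actions per choice arc and $J^2$ per split node. Let $N$ be $J^2$ times the number of nodes and arcs.

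*Learning at a state.* Each non-sink state runs exponential weights on its actions. In round $i$, the current distributions define a random derivation from each state $\sigma$, with expected loss $V_i(\sigma)$. The loss given to an action is the $g_i$-loss of its arc, if it has one, plus the values $V_i$ of its successor states. One backward pass computes these numbers.

Every derivation generated from $(v,\beta)$ has weight at most $\beta$. By (7), the losses of all actions there lie within $\beta$ of $o(v)$. The regret at this state is thus at most $\beta K$.

We claim that if $Y$ is a derivation of budget $\beta$ from a node $v$ of height $l$, then

$$\sum_i\big(V_i(v,\beta)-\langle g_i,\chi(Y)\rangle\big)\le l\,\beta K. \tag{8}$$

This is trivial at a sink. Otherwise, the left side equals the regret at $(v,\beta)$ against the first action of $Y$, plus the corresponding sums for the one or two subderivations of $Y$. Their budgets add up to at most $\beta$. Induction gives the bound $\beta K+(l-1)\beta K$.

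*Learning the initial budget.* Let $\Pi$ be the set of distributions on the budgets available at the source whose mean is at most $3R$. It is nonempty by assumption. It is a simplex cut by one halfspace, so it has at most $J^2$ vertices, each supported on at most two budgets.

Run exponential weights on these vertices, giving a vertex $\pi$ the loss $\sum_\beta\pi_\beta V_i(\mathrm{source},\beta)$. These losses lie within $3R$ of $o(\mathrm{source})$. The regret against any point of $\Pi$ is therefore at most $3RK$. Let $z_i$ be the expected count vector of the resulting random derivation. One forward pass computes it.

Now write $z=\mathbb E\chi(Y)$ for a random derivation $Y$. The budget of $Y$ has mean at most $3R$, so its law $\pi$ lies in $\Pi$. Using (8),

$$\sum_i\langle g_i,z_i\rangle\le\sum_i\sum_\beta\pi_\beta V_i(\mathrm{source},\beta)+3RK\le\sum_i\langle g_i,z\rangle+3\Delta RK+3RK.$$

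This proves the bound. □

### 2.4 The Penalized Program

We now build a diagram for (3). Each choice arc $j$ has a cost $\gamma_j\ge0$, which is zero unless stated otherwise. An arc may also carry *moves* $a\to b$, each belonging to a link. To *run* several nodes means to join them by a balanced tree of split nodes. Running no nodes means going to a sink. Put $L_t=\bigcup_{s\in V_t}L_s$.

1. For internal $t$ and $a\in L_t$, the split node $\mathrm{Set}(t,a)$ has successors $\mathrm{Up}(t_1,a)$ and $\mathrm{Up}(t_2,a)$.
2. The node $\mathrm{Up}(t,a)$ chooses a region $Q\ni a$ that meets $L_t$, and goes to $\mathrm{Down}(t,Q)$. The arc has weight $C_t\rho(a,Q)$.
3. The node $\mathrm{Down}(t,Q)$ chooses $b\in Q\cap L_t$, and goes to $\mathrm{Set}(t,b)$. The arc has weight $C_t\rho(Q,b)$.
4. For a site $s$ and $a\in L_s$, the node $\mathrm{Set}(s,a)$ has a single *assignment arc*, with cost and weight $c(s,a)$. It then runs $\mathrm{Table}(F,a)$ for every factor $F$ whose first site is $s$.
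5. The node $\mathrm{Table}(F,a)$ chooses a tuple with $a_1=a$ and goes to a sink. The cost is the table entry. For each $i\ge2$, the arc carries the move $a_1\to a_i$ on the link $(s_1,s_i)$ of $F$.
6. Each arc $a\to b$ of the network of a pair $e$ has a *switch*, a choice node with two arcs to a sink. One has zero cost and no move. The other has cost $\lambda_e$ times the length of $a\to b$, and carries that move on link $e$.

In items 5 and 6, the weight of an arc is its cost plus $\lambda_\ell\rho(a,b)$ for each move $a\to b$ that it carries on a link $\ell$. The source runs all switches and one further choice node. That node selects a label $a\in L_{\mathrm{root}}$ at weight zero and goes to $\mathrm{Set}(\mathrm{root},a)$.

The region in item 2 acts as a trust region for the representative label of the cluster $V_t$. Unlike in [1], regions are only reweighted and are never discarded.

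Since $\sum_t|L_t|\le(h+1)\sum_s|L_s|$ and each label lies in $H+1$ regions, the diagram has size $\tilde O(M)$ and can be built in that time. Its depth is $\Delta=O(h+\log M)$. A derivation uses each choice arc at most once, so we may take $w_{\max}$ polynomial in $\kappa MU$.

A derivation from the source assigns every site exactly once. For $z\in\mathcal P$, the values on the assignment arcs thus form distributions $\mu_s(z)$. Writing $\mathbf 1_a$ for the unit mass at $a$, define the *residual* of a link $\ell=(p,q)$ by

$$\xi_\ell(z)=\mu_p(z)-\mu_q(z)+\sum_{j\text{ carrying }a\to b\text{ on }\ell}z_j\,(\mathbf 1_b-\mathbf 1_a).$$

This formula is linear in $z$, and we use it for all vectors $z$. Put

$$Az=\big(\lambda_\ell\,\Psi\xi_\ell(z)\big)_\ell,\qquad \Phi(z)=\langle\gamma,z\rangle+\|Az\|_1 .$$

Working link by link, we can multiply by $A$ or $A^{\mathsf T}$ in time $\tilde O(M)$.

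**Property 4.** *For every $z\in\mathcal P$, we have $\mathcal E(\mu(z))\le\Phi(z)$.*

**Proof.** The assignment costs agree on the two sides.

For a pair $e=(p,q)$ and a 1-Lipschitz $\phi$, Property 1 gives

$$\langle\phi,\mu_p-\mu_q\rangle=\langle\phi,\xi_e\rangle+\sum_jz_j\big(\phi(a)-\phi(b)\big)\le\|\Psi\xi_e\|_1+\sum_jz_j\,\mathrm{length}(a\to b),$$

where $j$ ranges over the arcs carrying a move $a\to b$ on $e$. By duality, the right side bounds $W(\mu_p,\mu_q)$.

For a factor $F$, the values of $z$ on its tuple arcs form a distribution $\nu$ whose first marginal is $\mu_{s_1}$. If $\nu^i$ is its $i$th marginal, the residual of the link $(s_1,s_i)$ is $\nu^i-\mu_{s_i}$. Draw $a\sim\nu$ and put $b_1=a_1$. For each $i\ge2$, move $a_i$ to $b_i\sim\mu_{s_i}$ by an optimal coupling. The tuple $b$ has the required marginals. By (2) and Property 1,

$$\mathbb E\,\theta_F(b)\le\mathbb E_\nu\theta_F+\kappa\lambda_F\sum_{i\ge2}\|\Psi(\nu^i-\mu_{s_i})\|_1 .$$

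Adding these bounds, with weight $\lambda_e$ for each pair, proves the claim. □

**Property 5.** *For every $\sigma$ with $\|\sigma\|_\infty\le1$, the vector $\gamma+A^{\mathsf T}\sigma$ is controlled. Also, $\Phi(\chi(Y))\le w(Y)$ for every derivation $Y$ from the source.*

**Proof.** For $V\subseteq S$ and a region $Q$, let

$$O(V,Q)=\Big(\lambda_\ell\big([p\in V]-[q\in V]\big)\,\Psi Q\Big)_{\ell=(p,q)} .$$

This is additive in $V$ and vanishes for $V=S$. Moreover,

$$\|O(V,Q)-O(V,Q')\|_1=\lambda(\partial V)\,\rho(Q,Q').$$

Attach the vector $O(v)=O(V_t,a)$ to $v=\mathrm{Set}(t,a)$ and to $v=\mathrm{Up}(t,a)$. Attach $O(V_t,Q)$ to $\mathrm{Down}(t,Q)$, and zero to all other nodes. At every split node, the attached vector is the sum of those of its successors. For every choice arc $j$ from $v$ to $v'$, with column $A_j$, we claim that

$$\gamma_j+\|A_j+O(v')-O(v)\|_1\le w_j .$$

In items 2 and 3, we have $\gamma_j=0$ and $A_j=0$, and the claim follows from (5). In item 4, $A_j=O(v)$ and $O(v')=0$. In items 5 and 6, the claim is the definition of $w_j$. For the choice of the root label, all terms vanish.

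Summing over a derivation $Y$ from $v$ gives

$$\langle\gamma,\chi(Y)\rangle+\|A\chi(Y)-O(v)\|_1\le w(Y).$$

Thus (7) holds with $o(v)=\langle\sigma,O(v)\rangle$. The second statement is the case in which $v$ is the source. □

### 2.5 The Weight of an Optimal Solution

Proposition 1 is useful only if an optimal solution has a representation of small weight.

**Proposition 2.** *Let $\Gamma=1+4\Lambda\kappa r\,(1+16\alpha(h+1))$. With probability at least $1/2$ over the two hierarchies, there is $z^*\in\mathcal P$ with*

$$\Phi(z^*)=\mathcal E^*\qquad\text{and}\qquad\langle w,z^*\rangle\le\Gamma\,\mathcal E^* .$$

**Proof.** Before sampling the hierarchies, fix an optimal $\mu^*$, optimal couplings for the pairs, and optimal distributions $\nu_F^*$ for the factors. Route each coupling along simple shortest paths of its network. Every network arc then carries a flow in $[0,1]$.

Given the hierarchies, form a random derivation as follows.

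* Draw $x$ from $\mu^*$ by Property 2, and extend it to the site tree by Property 3.
* Pass from $x_{t^+}$ to $x_t$ through the lowest region containing both. This has weight $C_t\rho(x_t,x_{t^+})$.
* For each factor $F$, draw a tuple from $\nu_F^*$ conditioned on $a_1=x_{s_1}$.
* Turn on each switch with probability equal to the flow on its network arc.

Let $z^*$ be the expected count vector. It reproduces $\mu^*$, every $\nu_F^*$, and every flow. All residuals therefore vanish, and $\Phi(z^*)=\langle\gamma,z^*\rangle=\mathcal E^*$.

Let

$$Z=\sum_\ell\lambda_\ell\sum_{j\text{ carrying }a\to b\text{ on }\ell}z^*_j\,\rho(a,b).$$

Because the residuals vanish, the triangle inequality gives $\sum_\ell\lambda_\ell\|\Psi(\mu_p^*-\mu_q^*)\|_1\le Z$. By Properties 2 and 3, the expected weight of the arcs in items 2 and 3 is at most $16\alpha(h+1)Z$. The other arcs have expected weight $\mathcal E^*+Z$. Hence

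$$\langle w,z^*\rangle\le\mathcal E^*+\big(1+16\alpha(h+1)\big)Z .$$

The coefficients $z_j^*$ occurring in $Z$ were fixed before the hierarchies were sampled. By (4) and the first inequality in (2),

$$\mathbb EZ\le\Lambda\Big(\sum_e\lambda_eW(\mu_p^*,\mu_q^*)+\kappa(r-1)\sum_F\mathbb E_{\nu_F^*}\theta_F\Big)\le\Lambda\kappa r\,\mathcal E^* .$$

By Markov's inequality, $Z\le4\Lambda\kappa r\,\mathcal E^*$ with probability at least $3/4$. The site hierarchy is valid with probability at least $3/4$. Both events hold with probability at least $1/2$. □

### 2.6 The Algorithm

**Algorithm 1.** *Solving the relaxation with budgets*

1. Sample the two hierarchies and build the diagram.
2. Find the least weight $w_{\min}$ of a derivation from the source by one backward pass. If $w_{\min}=0$, return the labeling of such a derivation and $\Phi=0$.
3. Set $T=\lceil72(\Delta+1)^2\Gamma^2\varepsilon^{-2}\ln N\rceil$.
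4. For each power of two $R$ with $w_{\min}\le R\le2w_{\max}$, run the rule of Proposition 1 for $T$ rounds with
$$g_i=\gamma+A^{\mathsf T}\operatorname{sign}(Az_i),$$
and form the average $\bar z$ of the $z_i$.
5. Return $\mu(\bar z)$ and $\Phi(\bar z)$ for the run with the least $\Phi(\bar z)$.

**Proof of Theorem 1.** Property 4 shows that $\mathcal E(\mu)\le\Phi$ always holds. If Step 2 returns, its answer is optimal by Property 5.

Otherwise, suppose that the event of Proposition 2 holds. Then $1\le w_{\min}\le\langle w,z^*\rangle\le w_{\max}$, so one of the runs has

$$\langle w,z^*\rangle\le R\le2\langle w,z^*\rangle\le2\Gamma\mathcal E^* .$$

The losses in this run are controlled, by Property 5. They satisfy $\langle g_i,z_i\rangle=\Phi(z_i)$ and $\langle g_i,z^*\rangle\le\Phi(z^*)$. Convexity of $\Phi$ and Proposition 1 give

$$\Phi(\bar z)\le\frac1T\sum_i\Phi(z_i)\le\mathcal E^*+6(\Delta+1)\Gamma\,\mathcal E^*\sqrt{\frac{2\ln N}{T}}\le(1+\varepsilon)\mathcal E^* .$$

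There are $\tilde O(1)$ runs. Each has $T=\tilde O(\kappa^2r^2/\varepsilon^2)$ rounds, and each round takes time $\tilde O(M)$.

Repeat the algorithm $\lceil2\log_2M\rceil$ times independently and keep the least $\Phi$. The failure probability is then at most $M^{-2}$. If the link graph is disconnected, treat its components separately, sharing the label hierarchies among them. An isolated site takes its cheapest label. A union bound over at most $M$ components completes the proof. □

## 3 Applications

Throughout this section, the data are nonnegative integers at most $U$, and "solved" has the meaning given in Theorem 1.

### 3.1 Deformable Matching

In the problem of [1], the label of a site is its displacement, that is, its target point minus its own position. Different sites have different lists, which Theorem 1 allows.

**Corollary 1.** *Consider (1) without factors, with $L_1$ or truncated $L_1$ distances in a fixed dimension and at most $k$ candidates per site. The relaxation can be solved to relative error $\varepsilon$ in time $\tilde O((n+|\mathcal N|)k/\varepsilon^2)$. For a planar neighborhood graph, such as a Delaunay graph, this is $\tilde O(nk/\varepsilon^2)$.*

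**Proof.** We need networks of size $\tilde O(k)$, and we use a simple form of Manhattan network [32]. Choose $l=O(\log U)$ with $2^l>U$. The *hubs* of an integer $u\in[0,U]$ are $u$ itself and those midpoints of dyadic intervals $[i2^j,(i+1)2^j)\ni u$, $1\le j\le l$, that do not exceed $U$.

Any two integers share a hub lying between them. If they differ, it is the midpoint of the smallest dyadic interval containing both. Define the hubs of a lattice point coordinatewise, so that there are at most $(l+1)^D$ of them. Two points $a,b$ then share a hub $m$ with

$$\|a-m\|_1+\|m-b\|_1=\|a-b\|_1 .$$

Join each point of $L_p\cup L_q$ to its hubs in both directions, using lengths $d$. In the truncated case, also join it to $*$. This is a transport network of the required size. □

In the truncated case, $*$ can also serve as an outlier label with its own matching cost. A pair with exactly one outlier then pays $\lambda_e\tau$. This is a version of the occlusion model of [1] with a truncated smoothness term.

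**Example 1 (Two sites).** The program of [1] replaces $W(\mu_p,\mu_q)$ by the $L_1$ distance between the means, which is never larger. Take one-dimensional labels, lists $\{0,2K\}$ and $\{K\}$, zero matching costs, and one pair of weight 1. Equal masses on $0$ and $2K$ make the means agree, so that program has value 0. Both (3) and the integral problem have value $K$. Corollary 1 obtains the stronger relaxation within a factor $\tilde O(\varepsilon^{-2})$ of the time needed to read the cost surfaces.

### 3.2 General Label Metrics

**Corollary 2.** *Consider (1) without factors, and let $d$ be the shortest-path metric of a given graph with $m$ vertices and edges in total. The relaxation can be solved to relative error $\varepsilon$ in time $\tilde O((n+|\mathcal N|)m/\varepsilon^2)$.*

**Proof.** Use the label graph, with both directions of each edge, as every transport network. □

For an arbitrary metric on $k$ labels, $m=O(k^2)$, so the time is nearly linear in the size of the linear program of [8]. For tree metrics and the Potts metric, $m=O(k)$.

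### 3.3 Nonmetric and Higher-Order Terms

**Corollary 3.** *Consider a Markov random field with arbitrary unary costs and explicit tables of order at most $r$, of total size $M$. Suppose that in each table the entries on nonconstant tuples are positive, and that no entry exceeds $\kappa$ times the least of them. Its relaxation (3) can be solved to relative error $\varepsilon$ in time $\tilde O(\kappa^2r^2M/\varepsilon^2)$.*

**Proof.** Let the labels be the leaves of a star with unit lengths, so that distinct labels are at distance 2. A table with no nonconstant tuple is a constant and can be moved into a unary cost. Double all costs, and let $\lambda_F$ be half the least entry of $F$ on a nonconstant tuple. Both conditions in (2) then hold. □

Different tables may have unrelated shapes and scales. A better choice of metric can reduce $\kappa$. For example, the quadratic penalty $\lambda\|a-b\|_2^2$ on an integer window of side $K$ satisfies (2) for the $L_1$ metric with $\kappa=2K$.

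Some restriction on the tables is to be expected. Every polytope is, up to scale, a projection of a face of a three-label local polytope, and the description can be computed in linear time [17]. With unrestricted $0/1$ tables, any relative approximation would decide whether such a face is empty.

### 3.4 Lower Bounds and Discrete Labels

With high probability, $\Phi/(1+\varepsilon)$ is a lower bound on the energy of every labeling, and it is within a factor $1+\varepsilon$ of the best bound that the relaxation can give. It can therefore be used to assess the output of any heuristic.

Any rounding whose guarantee is stated relative to $\mathcal E(\mu)$ loses only a further factor $1+\varepsilon$. In the absence of factors, Property 2 with a fresh hierarchy gives expected energy at most $8\Lambda\,\mathcal E(\mu)$ in nearly linear time, since (4) implies $\mathbb E\|\Psi(\mu_p-\mu_q)\|_1\le\Lambda W(\mu_p,\mu_q)$. Logarithmic ratios of this kind are known [2], [7], [10]. Our contribution is the accuracy and speed with which the relaxation itself is solved.

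## 4 Conclusion

We have shown that the earthmover relaxation can be solved to any fixed relative accuracy in time nearly linear in the size of its transport networks. For $L_1$ matching on a Delaunay template, this is nearly linear in the number of matching costs. Asymptotically, a wide search range therefore does not force a retreat to convex hull relaxations. The same algorithm handles nonmetric and higher-order terms satisfying (2), with a quadratic dependence on $\kappa$.

The result is theoretical. The logarithmic factors are large, and we report no implementation. The lower bound is valid with high probability, but the algorithm does not produce a feasible dual vector. Reducing the logarithmic factors and obtaining such a vector in the same time remain open.
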